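# Sharp smoothness thresholds for discrete ellipsoid conditions in the unfolding of Poisson intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szkutnik (2000) analysed sieve estimators of an indirectly observed Poisson intensity under an ellipsoid condition of order $a$, stated in the singular vectors of the discretized folding operator. He left open when it follows from the same condition for the exact operator. We answer this for periodic deconvolution, the Wicksell problem in squared radii, and parallel-beam tomography. We use Lebesgue reference measures, histogram or spline sieves on regular grids, and uniform data bins of comparable width. If the squared singular values decay as $i^{-b}$ in dimension $d$, the two conditions are equivalent for $a<b/2+1/d$. For $a>b/2+1/d$, no nonzero function, however smooth, satisfies the discrete condition in tomography. When the ratio of the two mesh widths has an irrational limit, the same holds for the Wicksell problem and, apart from constants, for deconvolution. The tomographic threshold is $3/4$, exactly the value that $a$ must exceed in the earlier consistency theorem. For $1/d<a<b/2+1/d$ we also identify the optimal convergence rate in one-dimensional deconvolution and in tomography with a uniform background.

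**Key words:** Poisson process, unfolding, discretization, source condition, Radon transform, saturation

## 1 Introduction

A Poisson process on a $d$-dimensional set $E_0$ has intensity $tf$. What is recorded is a second Poisson process, on a set $E_1$, with intensity $tKf$, and $f$ is to be estimated as $t\to\infty$. The folding operator $K:L^2(E_0)\to L^2(E_1)$ is compact and injective, with singular values $\sigma_i$ and right singular functions $\phi_i$. We assume throughout that $\sigma_i^2\asymp i^{-b}$ for some $b>0$. Following Johnstone and Silverman (1990, 1991), smoothness is commonly expressed by

$$S(f,a):=\sum_{i\ge1} i^{2a}\langle f,\phi_i\rangle^2<\infty .\tag{1}$$

Often only a matrix version of $K$ is available. Let $P$ be the orthogonal projection onto an $n$-dimensional sieve $V_n$. Let $Q$ be the projection onto the space $W_n$ of functions constant on each of $m=m(n)$ data bins. The discretized operator is $K_n=QKP:V_n\to W_n$. Let $w_1,\dots,w_n$ be an orthonormal basis of eigenvectors of $K_n^*K_n$, with decreasing eigenvalues $\sigma_{n,i}^2$. Szkutnik (2000) based his theory of regularized quasi-maximum likelihood estimators on the condition

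$$S_n(f,a):=\sum_{i=1}^n i^{2a}\langle f,w_i\rangle^2<M\quad\text{for all large }n.\tag{2}$$

For histograms with bins of equal measure, this is his formula (9) up to a constant factor. His Theorems 2 and 3 require (2) with $m\asymp n$ and

$$a>b(d-1/2).\tag{3}$$

He left open when (1) implies (2), and conjectured that comparable classes might need different values of $a$. The approach was later extended to B-splines (Szkutnik (2005, 2007)).

The answer decides which intensities the theory covers. In versions of his three examples, specified in section 3, it changes abruptly at

$$a^*=b/2+1/d .$$

Below $a^*$, conditions (1) and (2) describe the same functions, with the same $a$. Above $a^*$, condition (2) fails for *every* nonzero function in parallel-beam tomography with $m\asymp n$, even for the singular functions of $K$. It fails in the same way in the other two examples, constants excepted in deconvolution, when the ratio of the mesh widths has an irrational limit. Splines of higher order do not move the threshold.

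We briefly review related work. Hansen (1988) and Renaut et al. (2017) study the convergence of individual singular values, vectors and coefficients under Galerkin discretization. Hansen (1990) discusses a discrete Picard condition. Convergence for each fixed $i$ does not control the sum in (2).

The closest quantitative results known to us are those of Plato and Vainikko (1990), who compare fractional powers of $K^*K$ and $K_n^*K_n$. Their bounds contain $\|K(I-P)\|\ge\sigma_{n+1}$ to a power at most one, so they do not give (2) beyond $a=b/2$. Discretized Radon transforms have been analysed by Bredies and Huber (2021) and Huber (2025), and their aliasing by Stefanov (2020). We know of no earlier sharp threshold for (2).

Several of our tools are borrowed. Lemma 1 starts from a duality argument familiar from projection methods (cf Natterer (1977)) and from the interpolation of discrete norms (cf Arioli and Loghin (2009)). The lower bound for $S_n$ uses oscillating test functions, an idea from Tartar's work on homogenization. The statistical lower bound follows the method of individual lower rates in Györfi et al. (2002, Ch. 3).

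Section 2 gives a general theorem on the passage between (1) and (2). Section 3 contains the main result, Theorem 2, and its consequences for convergence rates. The proofs are in section 4.

## 2 Continuous and discrete ellipsoids

Write $|K|=(K^*K)^{1/2}$ and $|K^*|=(KK^*)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $t$. In the next theorem, $V_n$ and $W_n$ may be arbitrary finite-dimensional subspaces, with $\dim V_n=n$.

**Theorem 1:** *Assume that, for some $\rho_0,\rho_1>0$,*

J0. $\ \|(I-P)|K|^{2\rho_0/b}\|\lesssim n^{-\rho_0}$,

J1. $\ \|(I-Q)|K^*|^{2\rho_1/b}\|\lesssim n^{-\rho_1}$.

*Then, with constants independent of $f\in L^2(E_0)$:*

(i) $S(f,a)\lesssim\liminf_n S_n(f,a)$ *for every $a>0$;*

(ii) $\sup_n S_n(f,a)\lesssim S(f,a)$ *for* $0<a\le\min\{b/2+\rho_1,\ b+\rho_0\}$;

(iii) $\sigma_{n,i}\asymp\sigma_i$ *for $i\le cn$, with some $c>0$.*

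Proof: see section 4.

Assumption J0 says that the sieve approximates functions with $S(f,\rho_0)\le1$ at the rate $n^{-\rho_0}$. Assumption J1 is its counterpart in the data space. No spectral gaps are needed, and $K_n$ may be singular.

Step functions on $m\asymp n$ regular bins approximate at the rate $n^{-1/d}$. Thus part (ii) naturally stops at $a^*$. We show next that this limit cannot be removed.

## 3 Sharp thresholds and convergence rates

We consider three models, all with Lebesgue measures, as in Theorem 2 of Szkutnik (2000). The weighted spaces of Johnstone and Silverman are not treated here. Let $\beta$ be the tensor-product B-spline of any fixed order with integer knots. Order one gives histograms.

**D. Deconvolution.** Here $E_0=E_1=\mathbb R^d/\mathbb Z^d$ and $Kf=k*f$, where $k$ is real and integrable and $|\hat k(\xi)|\asymp(1+|\xi|)^{-s}$ with $s>0$. The sieve consists of the periodic splines on the uniform grid with $N_0$ cells per axis. The data bins form the uniform grid with $N_1\asymp N_0$ cells per axis. Then $b=2s/d$.

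**W. The Wicksell problem in squared radii.** Here $E_0=E_1=[0,1]$ and
$$Kf(y)=\int_y^1f(x)(x-y)^{-1/2}dx .$$
The sieve consists of the splines with knot spacing $h=1/N_0$, and there are $N_1\asymp N_0$ equal data bins. Then $b=1$ (Vu Kim Tuan and Gorenflo (1994)).

**P. Positron emission tomography (PET).** Here $E_0$ is the unit disc and $E_1=[-1,1]\times\mathbb R/2\pi\mathbb Z$. With $\nu_\omega=(\cos\omega,\sin\omega)$, let $Rf(y,\omega)$ be the integral of $f$ over the line $x\cdot\nu_\omega=y$. Put
$$Kf=Rf+c_0\int f,$$
where $c_0\ge0$ allows for a uniform background. Then $b=1/2$ (see Lemma 3). The data bins form a uniform rectangular grid with both widths of order $h\asymp n^{-1/2}$. We assume that $\|u-Pu\|\lesssim h\|u\|_{H^1}$. We also assume that $V_n$ contains $\beta(x/h-j)$, $j\in\mathbb Z^2$, whenever its support lies in $\{|x|\le1-Ch\}$. This covers splines restricted to the disc. It also covers square pixels, with the boundary cells either cut off by the circle or regrouped into cells of area $h^2$ and diameter $O(h)$.

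The value of $a^*$ is $(s+1)/d$ in D, $3/2$ in W, and $3/4$ in P.

**Theorem 2:** *Consider any of the models D, W, P.*

(i) *If $0<a<a^*$, then $\liminf_nS_n(f,a)\asymp\sup_n S_n(f,a)\asymp S(f,a)$. In model D this also holds for $a=a^*$.*

*In* (ii) *and* (iii), *let $f\in L^2(E_0)$ be nonzero, and in model D nonconstant. In models D and W assume also that $N_1/N_0$ tends to an irrational number.*

(ii) *For every $a>a^*$, $S_n(f,a)\to\infty$.*

(iii) *If $S(f,a_0)<\infty$ for some $a_0>a^*$, then for every $0<\gamma<1$*
$$\liminf_{n\to\infty}\ n^{2a^*}\sum_{i>n^\gamma}\langle f,w_i\rangle^2>0,\tag{4}$$
*and $S_n(f,a)=n^{2(a-a^*)+o(1)}$ for every $a>a^*$.*

(iv) *In model D with $N_1$ a multiple of $N_0$, the conclusion of* (i) *holds for all $a>0$.*

Proof: see section 4.

We leave the endpoint $a=a^*$ open in W and P. Part (iv) shows that some assumption on the mesh ratio is necessary in deconvolution. None is needed in PET.

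The mechanism in PET can be described informally. Write $f=K^*q$. Binning adds to $q$ a sawtooth of height $h$. Back-projection turns the sawtooth into concentric ripples of height $h^{3/2}\asymp n^{-3/4}$, with which a square grid cannot be aligned. The leading discrete singular vectors carry these ripples and a smooth $f$ does not. The expansion of $f$ must therefore cancel them with vectors of high index, which gives (4).

For PET, condition (3) reads $a>3/4$. Hence, in model P, *no nonzero intensity satisfies the hypotheses of Theorems 2 and 3 of Szkutnik (2000)*. More generally, (3) forces $a>a^*$ whenever $b(d-1)\ge1/d$. So in model D with $d\ge2$, $s\ge1/2$ and an irrational limiting mesh ratio, only constants can be covered. In dimension one, the whole range $b/2<a<b/2+1$ remains available, and there (2) is equivalent to the classical condition (1).

The obstruction comes from binning the data with $m\asymp n$, rather than from the approximation power of the sieve. Theorem 2 holds for splines of every order. On the other hand, suppose that the PET data bins are refined to widths of order $m^{-1/2}$ with $m\gtrsim n^{3/2}$. Lemma 3 then gives J1 for all $\rho_1<3/4$, and Theorem 1 extends the equivalence to all $a<1$, even for pixels.

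Theorem 2 also allows a comparison of convergence rates under (2) with the classical ones.

**Theorem 3:** *Consider histogram sieves, either in model D with $d=1$ and $k$ a probability density, or in model P with $c_0>0$. Fix $1/d<a<a^*$ and $M,c_2>0$, and let $c_1>0$ be sufficiently small. Put*
$$\mathscr F=\{f\in H^1:\ c_1\le f\le c_2,\ S_n(f,a)<M\text{ for all }n\},\qquad r^*=\frac a{2a+b+1}.$$

(i) *Let $\hat f_t$ be any estimators, possibly using $K$ and the unbinned data. For every $r>r^*$ there is an $f\in\mathscr F$ with* $\limsup_{t\to\infty}t^r\,\mathrm E\|\hat f_t-f\|=\infty$.

(ii) *Let $n\asymp t^\lambda$ with $(2a+b)/(2a+b+1)\le\lambda<1$. Let $\hat f_t$ maximize the likelihood of the bin counts over $\{v\in V_n:c_1\le v\le c_2,\ S_n(v,a)\le M\}$. Then $\mathrm E\|\hat f_t-f\|=O(t^{-r^*})$ for every $f\in\mathscr F$.*

Proof: see section 4.

As $a$ increases to $a^*$, the exponent $r^*$ increases to $(b+2)/(4b+6)$ in deconvolution and to $1/4$ in PET. Under the assumptions of Theorem 2(ii), taking $a>a^*$ gains nothing, because no nontrivial intensity is left.

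For $d=1$, Theorem 3 of Szkutnik (2000) states exponents arbitrarily close to $(2a+b)/(4a+4b)$, which exceeds $r^*$. Its hypotheses can be met in model D (see the remark after the proof of Theorem 2), so that rate cannot hold as stated. Its proof integrates a tail bound over all deviation levels, although the bound is established only for $t$ above a value that depends on the level. We have not been able to determine whether this point was corrected in later work, and claim no priority for it.

## 4 Auxiliary results and proofs

Put $\varepsilon=n^{-b/2}$ and $p_j=2\rho_j/b$. Define
$$\Lambda=(K^*K+\varepsilon^2)^{1/2},\qquad\Gamma=(KK^*+\varepsilon^2)^{1/2}.$$
Let $\Lambda_n$ on $V_n$ and $\Gamma_n$ on $W_n$ be the same expressions with $K_n$ in place of $K$. We use the moment inequality $\|T^\tau u\|\le\|Tu\|^\tau\|u\|^{1-\tau}$, valid for $T\ge0$ and $0\le\tau\le1$. Standard facts on interpolation and Sobolev spaces are taken from Lions and Magenes (1972). Spaces are complexified where convenient, and $e(x)=\exp(2\pi\mathrm ix)$.

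**Lemma 1:** *Under J0 and J1,*
$$\|\Lambda_n^pv\|\asymp\|\Lambda^pv\|,\qquad v\in V_n,\quad0\le p\le\min\{1+p_1,2+p_0\},\tag{5}$$
$$\|\Gamma_n^pg\|\asymp\|\Gamma^pg\|,\qquad g\in W_n,\quad0\le p\le\min\{1+p_0,2+p_1\}.\tag{6}$$
*Moreover, $\sigma_{n,i}\le\sigma_i$ and $\sigma_{n,i}+\varepsilon\asymp i^{-b/2}$ for all $i\le n$.*

Proof: Taking adjoints in J0 and J1 and using the moment inequality, we get
$$\|\Lambda^p(I-P)\|\lesssim\varepsilon^p\quad(0\le p\le p_0),\qquad\|\Gamma^p(I-Q)\|\lesssim\varepsilon^p\quad(0\le p\le p_1).\tag{7}$$
Each of the first three steps applies equally to (6), with $(K,P,Q)$ replaced by $(K^*,Q,P)$.

*Step 1: $p=1$.* Let $\tau=\min\{p_1,1\}$. The polar decomposition gives $K=|K^*|^\tau U|K|^{1-\tau}$ with $\|U\|\le1$. By the moment inequality and Young's inequality,
$$\|(I-Q)Kv\|\le C\varepsilon^\tau\|Kv\|^{1-\tau}\|v\|^\tau\le\tfrac12\|Kv\|+C'\varepsilon\|v\|.$$
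Hence, for $v\in V_n$,
$$\|K_nv\|\le\|Kv\|\le2\|K_nv\|+2C'\varepsilon\|v\|.\tag{8}$$
This proves (5) for $p=1$.

*Step 2: $0\le p\le1$.* Let $\Pi$ be the projection onto $V_n$ that is orthogonal for the norm $\|\Lambda\cdot\|$. Put $x=u-\Pi u$, so that $P\Lambda^2x=0$. With $\tau=\min\{p_0,1\}$, (7) gives
$$\|\Lambda^2x\|=\|(I-P)\Lambda^\tau\Lambda^{2-\tau}x\|\lesssim\varepsilon^\tau\|\Lambda^2x\|^{1-\tau}\|\Lambda x\|^\tau .$$
Thus $\|\Lambda^2x\|\lesssim\varepsilon\|\Lambda x\|$. Since $\|\Lambda x\|^2=\langle\Lambda^2x,u\rangle$, we obtain
$$\varepsilon\|u-\Pi u\|\le\|\Lambda(u-\Pi u)\|\lesssim\varepsilon\|u\|.\tag{9}$$
Therefore $\|\Lambda_n^p\Pi u\|\lesssim\|\Lambda^pu\|$ and $\|\Lambda^pv\|\lesssim\|\Lambda_n^pv\|$ for $p=0$ and $p=1$. By interpolation, both bounds hold for $0\le p\le1$. Since $\Pi v=v$, this gives (5).

*Step 3: from $p$ to $p+1$.* Because $K\Lambda^p=\Gamma^pK$,
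$$\|\Lambda^{p+1}v\|^2=\|\Gamma^pKv\|^2+\varepsilon^2\|\Lambda^pv\|^2,$$
and the same identity holds for the discrete operators. Suppose that $p+1$ lies in the range in (5). Then $p\le p_1$, and $p$ lies in both ranges (5) and (6). By induction,
$$\|\Lambda_n^{p+1}v\|\asymp\|\Gamma^pQKv\|+\varepsilon\|\Lambda^pv\|.$$
By (7) and Step 1, removing $Q$ changes the right side by at most
$$\|\Gamma^p(I-Q)Kv\|\lesssim\varepsilon^p\|Kv\|\lesssim\min\{\|\Lambda^{p+1}v\|,\|\Lambda_n^{p+1}v\|\}.$$
This proves both inequalities in (5) at $p+1$.

*Step 4: singular values.* The bound $\sigma_{n,i}\le\sigma_i$ follows from the min-max principle, and $\varepsilon\lesssim\sigma_i$ for $i\le n$. For $u$ in the span of $\phi_1,\dots,\phi_i$, (9) gives $\|\Lambda\Pi u\|\ge(\sigma_i-C\varepsilon)\|u\|$ and $\|\Pi u\|\lesssim\|u\|$. If $\sigma_i\ge2C\varepsilon$, then $\Pi$ is injective on that span, and min-max with Step 1 gives $\sigma_{n,i}+\varepsilon\gtrsim\sigma_i$. If $\sigma_i<2C\varepsilon$, the same bound is trivial. ∎

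The next lemma provides the test functions. Recall that $\hat\beta(\xi)=\int\beta(x)e(-\xi\cdot x)dx$ vanishes only if a coordinate of $\xi$ is a nonzero integer.

**Lemma 2:** *Let $G\subset\mathbb R^d$ be open, and let $\Phi\in C^\infty(G)$ and $\chi\in C_c^\infty(G)$ be real. Let $h\to0$ and $\kappa_h\to\kappa$. Assume that $\kappa\nabla\Phi\notin\mathbb Z^d$ on $G$, and that $\ell\kappa\nabla\Phi\notin\mathbb Z^d$ almost everywhere for each integer $\ell\ne0$. Put*
$$z(x)=\sum_{j\in\mathbb Z^d}\chi(hj)\,e\big(\kappa_h\Phi(hj)/h\big)\,\beta(x/h-j).$$
*Then $\|z\|_{H^{-r}(\mathbb R^d)}\lesssim h^r$ for every $r\ge0$. For $F\in C^\infty(G)$ and $\ell\in\mathbb Z$,*
$$\int F\,e(\ell\kappa_h\Phi/h)\,\bar z\ \to\ \mathbf 1_{\{\ell=1\}}\int F\chi\,\hat\beta(-\kappa\nabla\Phi).\tag{10}$$

Proof: Let $A\in C_c^\infty(G)$. Poisson summation and repeated integration by parts give
$$h^d\sum_jA(hj)\,e(\Psi(hj)/h)=\sum_{l\in\mathbb Z^d}\int A(x)\,e\big((\Psi(x)-l\cdot x)/h\big)dx=O(h^N)\tag{11}$$
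for every $N$. This is uniform over phases $\Psi$ with uniformly bounded derivatives whose gradients stay at a fixed positive distance from $\mathbb Z^d$ on the support of $A$.

Taking $\Psi=\kappa_h\Phi-h\xi\cdot x$ shows that $\hat z(\xi)=O(h^N)$ uniformly for $|\xi|\le c/h$. Since $\|z\|_{L^2}\lesssim1$, the first claim follows.

By Taylor's formula on the support of each B-spline, the left side of (10) equals
$$h^d\sum_j\big(F\chi\,\hat\beta(-\ell\kappa\nabla\Phi)\big)(hj)\;e\big((\ell-1)\kappa_h\Phi(hj)/h\big)+o(1).$$
For $\ell=1$ this is a Riemann sum. For $\ell\neq1$, the points of $\operatorname{supp}\chi$ at which $(\ell-1)\kappa\nabla\Phi\in\mathbb Z^d$ form a compact null set. Split the amplitude by a smooth cutoff around that set. One part has arbitrarily small $L^1$ norm, and (11) applies to the other. ∎

**Lemma 3:** *In models W and P, for $0\le p<2$, the operators $|K|^p$ and $|K^*|^p$ are bounded from $L^2$ into $H^{p/2}(E_0)$ and $H^{p/2}(E_1)$, respectively. Further, $KK^*$ is bounded from $L^2$ into $H^1(E')$, where $E'$ is $E_1$ with any strip of fixed width along its boundary removed. In model P, $b=1/2$ and the statement on $|K|^p$ holds for all $p<3$.*

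Proof: Functions on $E_0$ and $E_1$ are extended by zero. This extension is bounded on $H^r$ for $0\le r<1/2$.

In W, $K$ is the restriction of a convolution whose kernel is $(-x)_+^{-1/2}$ times a smooth cutoff. This kernel is smooth off the origin, and its Fourier transform is $O((1+|\xi|)^{-1/2})$.

In P we use the Sobolev estimates for the Radon transform (Natterer (1986), section II.5). For $u$ supported in a fixed disc and every real $r$, they give $\|Ru\|_{H^{r+1/2}}\lesssim\|u\|_{H^r(\mathbb R^2)}$, and also $\|Ru\|_{L^2}\asymp\|u\|_{H^{-1/2}(\mathbb R^2)}$. By duality, $R^*$ also gains half a derivative locally. The background term is $2c_0$ times the mean of $Ru$, so $\|Ku\|\asymp\|Ru\|$. Hence the $\sigma_i$ are comparable to the singular values of the embedding $H^{1/2}(E_0)\subset L^2(E_0)$, which are of order $i^{-1/4}$.

In both models, then, $K$ and $K^*$ map $H^r$ into $H^{r+1/2}$ for $0\le r<1/2$. The range of $|K|^{p+1}$ is the image under $K^*$ of the range of $|K^*|^p$, and symmetrically. This gives the first claim for $p=1$. Interpolation gives it for $p\le1$, and one more application gives it for $p<2$. In P, $K^*Ku-R^*Ru$ is a constant function, and $R^*R$ maps $H^r(E_0)$ into $H^{r+1}(E_0)$ for $0\le r<1/2$. This gives the range $2\le p<3$.

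It remains to show that $K$ maps $H^{1/2}(E_0)$ into $H^1(E')$. In W, split $u$ by a cutoff supported in $(0,1)$ and equal to one near $E'$, and use the smoothness of the kernel off the origin. In P, for $u$ smooth on the closed disc,
$$\partial_\omega Ru=R(x_1\partial_2u-x_2\partial_1u),$$
$$\partial_yRu=\nu_\omega\cdot R(\nabla u)-\frac y{\sqrt{1-y^2}}\big[u(\nu_{\omega+\arccos y})+u(\nu_{\omega-\arccos y})\big].$$
The trace of $u\in H^1(E_0)$ lies in $H^{1/2}$ of the circle. Composition with the smooth submersions $\omega\pm\arccos y$ maps that space into $H^{1/2}(E')$. Thus $R$ maps $H^1(E_0)$ into $H^{3/2}(E')$. Interpolation with $R:L^2\to H^{1/2}$ completes the proof. ∎

**Proof of Theorem 1:** Part (iii) follows from the last statement of Lemma 1. With $p=2a/b$, the same statement gives
$$S_n(f,a)\asymp\|\Lambda_n^{-p}Pf\|^2=\sup_{0\ne v\in V_n}\frac{\langle f,v\rangle^2}{\|\Lambda_n^pv\|^2}.\tag{12}$$
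If (5) holds at $p$, the right side is $\lesssim\|\Lambda^{-p}f\|^2\lesssim S(f,a)$. This proves (ii).

For (i), suppose that $S_n(f,a)\le M$ along a subsequence. By (12),
$$Pf=(PK^*QKP+\varepsilon^2)^{p/2}x_n,\qquad\|x_n\|^2\lesssim M .$$
Assumptions J0 and J1 imply that $\|QKP-K\|\to0$ and $Pf\to f$. So the operator applied to $x_n$ tends in norm to $|K|^p$. Any weak limit point $x$ of $(x_n)$ satisfies $f=|K|^px$, and therefore $S(f,a)\lesssim M$. ∎

The following proposition reduces the lower bound (4) to the construction of test functions. Let $p_*=2/(bd)$, so that $n^{-a^*}=\varepsilon^{1+p_*}$. Let $Y$ be the range of $|K^*|^{p_*}$, with its natural Hilbert norm. If $S(f,a_0)<\infty$ for some $a_0>a^*$, then $f=K^*q$, where $q$ lies in the range of $|K^*|^p$ for some $p>p_*$.

**Proposition 1:** *Let J0 and J1 hold for all $\rho_0,\rho_1<1/d$, and let $f=K^*q$ be as above. Suppose that $z_n\in V_n$, that $\|z_n\|\le C$, and that for every $g\in Y$*
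$$L_n^0(g):=n^{a^*}\langle g,Kz_n\rangle\to0,\qquad L_n(g):=n^{a^*}\langle(I-Q)g,Kz_n\rangle\to L(g).\tag{13}$$
*Then, for every $0<\gamma<1$, the lower limit in (4) is at least $|L(q)|^2/C^2$.*

Proof: By the Banach–Steinhaus theorem, $L_n^0$ and $L_n$ are uniformly bounded on $Y$. In particular, $\||K|^{1+p_*}z_n\|\lesssim\varepsilon^{1+p_*}$. The moment inequality then gives $\|Kz_n\|\lesssim\varepsilon$.

Take $p>p_*$ so close to $p_*$ that $q$ is in the range of $|K^*|^p$, $p<1+p_*$ and $\gamma p<p_*$. Then (6) holds at $p$. Fix $p'\in(\gamma p,p_*)$, and put $k=\lfloor n^\gamma\rfloor$. For large $n$, Lemma 1 gives $\sigma_{n,k}\asymp\varepsilon^\gamma$ and $\sigma_{n,k}\geq\varepsilon$. With $\psi_i=K_nw_i/\sigma_{n,i}$, define
$$f_n=\sum_{i\le k}\langle f,w_i\rangle w_i,\qquad q_n=\sum_{i\le k}\sigma_{n,i}^{-1}\langle f,w_i\rangle\psi_i .$$
Then $f_n=PK^*q_n$. Also $f_n\to f$, by Theorem 1(ii).

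We first show that
$$\|\Gamma_n^{-p}q_n\|\lesssim1.\tag{14}$$
Since $\langle f,w_i\rangle=\sigma_{n,i}\langle q,\psi_i\rangle+\langle(I-Q)q,Kw_i\rangle$, we can write $q_n=\sum_{i\le k}\langle q,\psi_i\rangle\psi_i+r_n$. Here $r_n$ lies in the span of $\psi_1,\dots,\psi_k$, and
$$\langle r_n,K_nv\rangle=\langle(I-Q)q,Kv\rangle,\qquad v\in\operatorname{span}(w_1,\dots,w_k).$$
On that span, $\|Kv\|\lesssim\|K_nv\|$ by (8). Therefore $\|r_n\|\lesssim\|(I-Q)q\|\lesssim\varepsilon^{p'}$, and $\|\Gamma_n^{-p}r_n\|\lesssim\varepsilon^{p'-\gamma p}\to0$. By (6) and duality, the other part of $q_n$ contributes at most
$$\|\Gamma_n^{-p}Qq\|\lesssim\|\Gamma^{-p}q\|\lesssim1 .$$
This proves (14).

By (14) and the opposite inequality in (6),
$$|\langle g,q_n\rangle|\lesssim\||K^*|^pg\|+\varepsilon^p\|g\|,\qquad g\in W_n .$$
The Hahn–Banach theorem yields bounded sequences $x_n,x_n'$ such that
$$q_n=Q(\tilde q_n+\varepsilon^px_n'),\qquad\tilde q_n=|K^*|^px_n .$$
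As $p>p_*$, the sequence $\tilde q_n$ is relatively compact in $Y$. If a subsequence tends to $\tilde q$, then $q_n\to\tilde q$ in $L^2$ along it, so $K^*\tilde q=\lim f_n=K^*q$. Since $K^*$ is injective on $Y$, we conclude that $\tilde q_n\to q$ in $Y$. Consequently,
$$n^{a^*}\langle f_n,z_n\rangle=n^{a^*}\langle q_n,Kz_n\rangle=L_n^0(\tilde q_n)-L_n(\tilde q_n)+O(\varepsilon^{p-p_*})\to-L(q).$$
On the other hand, $n^{a^*}\langle Pf,z_n\rangle=L_n^0(q)\to0$. Thus $n^{a^*}\langle Pf-f_n,z_n\rangle\to L(q)$, and the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 2:** In all three models, $I-P$ and $I-Q$ have norm $O(n^{-r/d})$ from $H^r$ to $L^2$ for $0\le r\le1$. In D, the ranges of $|K|^p$ and $|K^*|^p$ equal $H^{sp}$, so J0 and J1 hold with $\rho_0=\rho_1=1/d$. In W and P, they hold for all $\rho_0,\rho_1<1/d$ by Lemma 3. Theorem 1 now gives (i).

Parts (ii) and (iii) reduce to (4). Indeed, (4) gives $S_n(f,a)\gtrsim n^{2a\gamma-2a^*}$ for every $\gamma<1$. Part (i) gives $S_n(f,a)\le n^{2(a-a')}S_n(f,a')\lesssim n^{2(a-a')}$ for every $a'<a^*$. Together these prove (iii), and they prove (ii) when $S(f,a)<\infty$. When $S(f,a)=\infty$, part (ii) follows from Theorem 1(i).

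To prove (4), it suffices to find within any subsequence a further one along which Proposition 1 applies with $L(q)\ne0$. We may thus assume that the bounded ratios appearing below converge.

The limits $L(g)$ are computed in the same way in each model. Let
$$\zeta(x)=x-\lfloor x\rfloor-\tfrac12=-\sum_{\ell\ge1}\frac{\sin2\pi\ell x}{\pi\ell}.$$
On a grid with widths $\Delta_i$ and a vertex at $y^0$, any smooth $g$ satisfies, uniformly,
$$(I-Q)g=\sum_i\Delta_i\,\zeta\big((y_i-y_i^0)/\Delta_i\big)\,\partial_ig+O(n^{-2/d}).\tag{15}$$
In each model we shall have $\|Kz_n\|\lesssim n^{-b/2}$. The remainder in (15) then contributes $o(1)$ to $L_n(g)$. Truncating the Fourier series of $\zeta$ changes $L_n(g)$ by at most a constant times the $L^2$ truncation error, uniformly in $n$. So the limit may be taken one harmonic at a time.

*Model D.* Here $Y=H^1$ and $n^{a^*}=N_0^{s+1}$. For $\xi\in\mathbb Z^d$, let
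$$z^{(\xi)}(x)=\sum_{j\in\mathbb Z^d}e(\xi\cdot j/N_0)\,\beta(N_0x-j)\in V_n .$$
This function is bounded by one. Its Fourier coefficient at $\xi'$ is $\hat\beta(\xi'/N_0)$ if $\xi'\equiv\xi\pmod{N_0}$, and zero otherwise.

Let $\kappa=\lim N_1/N_0$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Fix $\eta\in\mathbb Z^d$ and an index $j$. Take $z_n=z^{(\xi_n)}$ with $\xi_n=\eta+N_1\mathbf e_j$. All frequencies of $z_n$ have modulus at least $cN_0$. Hence $\|Kz_n\|\lesssim N_0^{-s}$, $L_n^0\to0$ pointwise on $H^1$, and $L_n$ is uniformly bounded on $H^1$.

It is thus enough to find the limit for $g=e(\eta'\cdot y)$. The harmonics in (15) have frequencies $\eta'+\ell N_1\mathbf e_i$ with $\ell\ne0$. Since $\kappa$ is irrational, for large $n$ such a frequency is congruent to $\xi_n$ only if $i=j$, $\ell=1$ and $\eta'=\eta$. Also, $\hat\beta(\kappa\mathbf e_j)\neq0$ and $\lim N_0^s\hat k(\xi_n)\ne0$. Therefore
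$$L(g)=c\,\langle\partial_jg,e(\eta\cdot y)\rangle,\qquad c\ne0 .$$
If $f$ is nonconstant, so is $q$, and some choice of $j$ and $\eta$ gives $L(q)\neq0$.

*Common part of W and P.* Here $p_*=2$, so $Y$ is the range of $KK^*$, and $n^{a^*}\asymp h^{-3/2}$. Let $\Delta$ be the bin width in the variable $y$, and let $\kappa_h=h/\Delta\to\kappa$. Take $z_n$ from Lemma 2 with the following choices.

- In W, $\Phi(x)=x$ and $G=(0,1)$.
- In P, $\Phi(x)=|x|$, and $G$ is the punctured open disc without the finitely many rays on which a coordinate of $\kappa x/|x|$ is an integer.

In both cases the assumptions of Lemma 2 hold, $\hat\beta(-\kappa\nabla\Phi)\neq0$ on $G$, and $z_n\in V_n$ for large $n$.

By Lemma 2 and the mapping properties used in Lemma 3, $Kz_n=g_n+O(h^N)$ in $L^2$ for every $N$. Here $g_n$ is supported in a fixed compact subset of the interior of some $E'$, and
$$\|g_n\|_{H^{-r}}\lesssim h^{r+1/2},\qquad r\ge0 .$$
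In P one takes $g_n=Rz_n$. In W one multiplies $Kz_n$ by a cutoff equal to one near $\operatorname{supp}\chi$. In both cases the remainder is a pairing of $z_n$ with uniformly smooth functions.

The cases $r=1$ and $r=0$, together with the Poincaré inequality on the bins, give
$$|L_n^0(g)|+|L_n(g)|\lesssim\|g\|_{H^1(E')}+h\|g\|_{L^2}.$$
The case $r=2$ gives $L_n^0(g)\to0$ for smooth $g$. Since $Y\subset H^1(E')$ by Lemma 3, it remains to find the limit of $L_n(g)$ for smooth $g$.

*Model W.* For $\ell\neq0$, uniformly on compact subsets of $(0,1)$,
$$\int_0^x\frac{e(\ell y/\Delta)\,g'(y)}{\sqrt{x-y}}\,dy=\Delta^{1/2}e(\ell x/\Delta)\,g'(x)\int_0^\infty\frac{e(-\ell u)}{\sqrt u}\,du+O(\Delta).$$
The last integral is nonzero. By (15) and (10), $L(g)=c\int\chi g'$ with $c\ne0$.

If $L(q)=0$ for every $\chi$, then $q$ equals a constant $c'$. But $q=Ku$ with $u\in L^2$. Applying $K$ once more gives $\pi\int_y^1u=2c'\sqrt{1-y}$, which is impossible for $u\in L^2$ unless $c'=0$. Then $f=0$, contrary to assumption.

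*Model P.* Elements of $Y$ satisfy $g(-y,\omega+\pi)=g(y,\omega)$, and we may choose their smooth approximations with the same symmetry. Recall that $R^*g(x)=\int_0^{2\pi}g(x\cdot\nu_\omega,\omega)\,d\omega$.

Let $\Delta'$ be the angular bin width. Integration by parts gives $R^*[e(\ell\omega/\Delta')\partial_\omega g]=O(h)$ for $\ell\neq0$. So each angular harmonic in (15) contributes $O(h^{1/2})$ to $L_n(g)$.

Up to sign, the remaining harmonics are multiples of $\sin(2\pi\ell y/\Delta)\,\partial_yg$. The sign depends on the parity of $2/\Delta$, which we may take to be constant. For $x=|x|\nu_\alpha$, the phase $x\cdot\nu_\omega$ is stationary at $\omega=\alpha$ and $\omega=\alpha+\pi$. By the symmetry of $g$, these two points contribute equally. The stationary phase formula gives, uniformly on compact subsets of $G$,
$$R^*\Big[\sin\frac{2\pi\ell y}\Delta\,\partial_yg\Big](x)=2\Big(\frac\Delta{\ell|x|}\Big)^{1/2}\sin\Big(\frac{2\pi\ell|x|}\Delta-\frac\pi4\Big)\partial_yg(|x|,\alpha)+O(h^{3/2}).$$
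By (10), only $\ell=1$ survives the pairing with $z_n$, and
$$L(g)=c\int\chi(x)\,\hat\beta(-\kappa x/|x|)\,|x|^{-1/2}\,\partial_yg(|x|,\arg x)\,dx,\qquad c\ne0 .$$
By continuity, this formula holds for all $g\in Y$.

Suppose that $L(q)=0$ for every $\chi$. The set $G$ has full measure in the disc, so $\partial_yq=0$ almost everywhere for $0<y<1$. By symmetry the same holds for $-1<y<0$. Since $q$ is locally in $H^1$, it does not depend on $y$.

Write $q=Ku$ with $u\in L^2$. Then $Ru=A(\omega)\mathbf 1_{[-1,1]}(y)$ for some function $A$. However, $Ru$ belongs to $H^{1/2}$ on the whole cylinder, while $\mathbf 1_{[-1,1]}\notin H^{1/2}(\mathbb R)$. Hence $A=0$, so $u=0$ and $f=0$, contrary to assumption. This proves (4) in all three models.

*Part (iv).* Translations of the $N_0$-grid now commute with $P$, $Q$ and $K$. The functions $z^{(\eta)}$, $\eta\in\mathbb Z^d\cap(-N_0/2,N_0/2]^d$, form a basis of $V_n$ and belong to distinct characters of the translation group. They are therefore eigenvectors of $\Lambda_n$.

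They also have disjoint spectra. The frequency $\eta$ has the smallest modulus among those in $z^{(\eta)}$, and it carries a fixed fraction of the norm. Thus
$$\|\Lambda^pz^{(\eta)}\|\asymp(1+|\eta|)^{-sp}\|z^{(\eta)}\|\qquad\text{for every }p\ge0 .$$
By (5) at $p=1$, the corresponding eigenvalue of $\Lambda_n$ is of order $(1+|\eta|)^{-s}$. So (5) holds for all $p$, and (12) together with Theorem 1(i) gives the claim. ∎

*Remark.* In model D with $d=1$, the basis $z^{(\eta)}$ also shows that $\|Kv\|\gtrsim n^{-s}\|v\|$ on $V_n$. Inequality (8) holds with $m^{-s}$ in place of $\varepsilon$, with a constant independent of $m$ and $n$. If $m$ is a sufficiently large fixed multiple of $n$, it follows that $\sigma_{n,i}^2\asymp i^{-b}$ for all $i\le n$. With the parameter sets of Theorem 3, all bin intensities are of order $1/m$. These are the hypotheses on the operator and the bins in Theorem 3 of Szkutnik (2000).

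**Proof of Theorem 3:** (i) We have $\|f\|^2_{H^{ad}}\lesssim S(f,a)$, directly in D and by Lemma 3 in P. Since $ad>1\ge d/2$, this bounds both $\|f\|_{H^1}$ and $\|f\|_\infty$.

The function $\phi_1$ can be taken bounded away from zero. In D it is constant. In P this holds because the kernel of $K^*K$ has a positive lower bound. In both models $K$ preserves positivity and $K1\asymp1$.

Choose $a'>a$ with $a'/(2a'+b+1)<r$. For signs $\tau_i=\pm1$, put
$$f_\tau=\eta\Big(\phi_1+\delta\sum_{i\ge2}\tau_i\,i^{-a'-1/2}\phi_i\Big).$$
For small $\delta$, the bracket lies between $\phi_1/2$ and $2\phi_1$, and its value of $S(\cdot,a)$ is at most $2$. By Theorem 2(i), we can fix $\eta$ and then $c_1$, both independently of $a'$, so that every $f_\tau$ lies in $\mathscr F$.

Let $\tau'$ differ from $\tau$ only at $i$. The Kullback–Leibler divergence between the two observed processes is at most
$$t\int\frac{(Kf_\tau-Kf_{\tau'})^2}{Kf_{\tau'}}\lesssim t\,i^{-(2a'+b+1)}.$$
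This is at most $1/2$ for $i>k:=\lceil Ct^{1/(2a'+b+1)}\rceil$. Let $H_t$ be the fraction of indices $k<i\le2k$ at which the sign of $\langle\hat f_t,\phi_i\rangle$ differs from $\tau_i$. By Pinsker's inequality, the average of $\mathrm E_\tau H_t$ over independent uniform signs is at least $1/4$.

Since $0\le H_t\le1$, the reverse Fatou lemma along integer $t$ gives a single $\tau$ with $\limsup_t\mathrm E_\tau H_t\ge1/4$. Finally,
$$\|\hat f_t-f_\tau\|\gtrsim k^{-a'}H_t^{1/2}\ge k^{-a'}H_t,$$
and $t^rk^{-a'}\to\infty$. This proves (i).

(ii) Let $Z\in W_n$ equal, on each bin, the count divided by $t$ times the measure of the bin. Then $\mathrm EZ=QKf$. Up to a term free of $v$, the log-likelihood is $t\int(Z\log K_nv-K_nv)$, and $K_nv\asymp1$ on the parameter set.

Outside an event of probability at most $m\exp(-ct/m)$, we have $Z\ge c$ everywhere. The loss is bounded, so that event may be ignored. Put $u=\hat f_t-Pf$. Since $Pf$ belongs to the parameter set, Taylor's formula gives
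$$c\|K_nu\|^2\le\Big\langle\frac Z{K_nPf}-1,\,K_nu\Big\rangle\le\langle X,K_nu\rangle+Cn^{-1/d}\|K_nu\|,$$
where $X=(Z-\mathrm EZ)/K_nPf$. The counts are independent, so $\mathrm E\langle X,g\rangle^2\lesssim\|g\|^2/t$ for $g\in W_n$.

Take $k\asymp t^{1/(2a+b+1)}$. Then $k=o(n)$ and $n^{-2/d}\lesssim k/t$. With $\psi_i=K_nw_i/\sigma_{n,i}$, put
$$U^2=\sum_{i\le k}\langle X,\psi_i\rangle^2,\qquad V^2=4M\sum_{i>k}i^{-2a}\langle X,K_nw_i\rangle^2 .$$
Since $S_n(u,a)\le4M$, we have $\langle X,K_nu\rangle\le U\|K_nu\|+V$. Moreover, $\mathrm EU^2\lesssim k/t$ and $\mathrm EV^2\lesssim k^{1-2a-b}/t\asymp(k/t)^2$. It follows that $\mathrm E\|K_nu\|^2\lesssim k/t$.

By Theorem 1(iii), $\|u\|^2\lesssim k^b\|K_nu\|^2+k^{-2a}$. Hence $\mathrm E\|u\|^2\lesssim k^{-2a}\asymp t^{-2r^*}$. The approximation error $\|f-Pf\|^2\lesssim n^{-2/d}\lesssim k/t$ is of smaller order, which completes the proof. ∎
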